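\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\begin{frontmatter}

\title{{\bf Sharp Objective--Feasibility Rates for Distributed Regularized Dual Gradient Algorithms with Prescribed Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gu, Wu and Li stated that their distributed regularized dual gradient algorithm has objective excess $O(\ln T/T)$ and constraint violation $O(\sqrt{\ln T/T})$ after $T$ iterations. The second bound fails for their parameters. We determine what can be achieved by other parameters fixed in advance, in the worst case over normalized problems of any dimension and any modulus of strong convexity.
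Suppose that the multipliers are prescribed nonnegative combinations of past residuals. If the primal averaging weights are also prescribed, the best joint rate is $\Theta(T^{-1/3})$, and objective excess $O(\ln T/T)$ forces violation $\Omega(1/\sqrt{\ln T})$.
If the weights may be chosen after the run, a schedule that depends on the horizon and the network constants attains both stated rates over time-varying directed graphs. At that objective accuracy the violation $\sqrt{\ln T/T}$ is optimal, including the logarithm, among all schedules whose regularization step does not reverse the multiplier. It is optimal up to a factor $\sqrt{\ln\ln T}$ among all prescribed nonnegative rules, which include momentum and restarts.
\end{abstract}

\begin{keyword}
Convex optimization \sep Distributed algorithm \sep Dual decomposition \sep Regularization \sep Lower bound.
\end{keyword}
\end{frontmatter}

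\section{Introduction}\label{s1}

Resource allocation over a network often leads to a separable convex problem whose variables are tied together by linear constraints. Dual decomposition treats the multipliers of these constraints as prices. Each agent responds to its current price, the prices move with the residuals, and a primal solution is recovered by averaging the responses \cite{NOz,Fal}.

The usual analysis gives objective error and constraint violation $O(1/\sqrt T)$, with constants that involve a Slater point or the norm of an optimal multiplier \cite{NOz}. For recent adaptive variants, see \cite{PWY}. Without such information, a constant stepsize gives violation $\epsilon$ and objective excess $O(1/(\epsilon^2T))$, as in the drift-plus-penalty method \cite{Nee}. Related trade-offs appear for regularized primal-dual methods \cite{JHA,KL}. Gu, Wu and Li \cite{GWL} combined dual regularization with the push-sum protocol of \cite{NO1,NO2}. For their algorithm, called DRDGA, they stated objective excess $O(\ln T/T)$ and violation $O(\sqrt{\ln T/T})$. They assume no constraint qualification. They do assume strong convexity, but their constants can be taken independent of its modulus. This would be far better than the trade-off above. The violation bound is, however, incorrect (Section \ref{s5}), and one may ask whether other stepsizes, regularization parameters or averaging weights can restore or improve it.

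The lower bounds known to us do not answer this question. Those of \cite{NY,OX} concern classes in which the size of the solution is given. The cost of an unknown size is understood for online and stochastic oracles \cite{SM,CH2}, but those proofs need changing losses or noise. For exact oracles, Carmon and Hinder \cite{CH2} report no general lower bound, and note that the restricted bound of \cite{MD} covers only horizons logarithmic in the uncertainty. Methods with prescribed coefficients were studied in \cite{AS} for smooth unconstrained problems.

Our contributions are as follows. We consider \emph{positive rules}, in which each price is a nonnegative combination of past residuals with coefficients fixed in advance. Firstly, if the averaging weights are also fixed in advance, we prove that no positive rule improves the order $1/(\epsilon^2T)$, and we find the order of the modulus at which this obstruction disappears. Secondly, if the weights may be chosen after the run, we prove that the best objective excess of DRDGA is $\exp(-\Theta(\epsilon^2T))$, over all prescribed schedules that satisfy condition (\ref{adm}) below. Thus the pair of rates stated in \cite{GWL} can be attained, and the logarithm in the violation cannot be removed. Thirdly, we extend this lower bound to all positive rules, losing a factor $\sqrt{\ln\ln T}$ in the violation. These are worst-case results. The hard instances have $O(T)$ coupling constraints and a modulus that decreases with $T$.

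Section \ref{s2} describes the problem class. Section \ref{s3} gives the algorithms and the main results, which are proved in Section \ref{s4}. Section \ref{s5} contains the counterexample for the original parameters, and Section \ref{s6} concludes.

Notation: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\be_j$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector.

\section{Distributed optimization problem with equality constraints}\label{s2}

\subsection{Constrained multi-agent optimization}

As in \cite{GWL}, $m$ agents seek to solve
\begin{equation}\label{cop}
\min_{\bx\in\mathbf X}\ F(\bx):=\sum_{i=1}^m f_i(\bx_i)\qquad\text{s.t.}\qquad \br(\bx):=\sum_{i=1}^m(A_i\bx_i-\mathbf b_i)=0,
\end{equation}
where $\mathbf X=\mathbf X_1\times\dots\times\mathbf X_m$. We assume feasibility and write $F^*$ for the optimal value. A point $\bx\in\mathbf X$ is a \emph{$(\xi,\epsilon)$-solution} if
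$$F(\bx)-F^*\le\xi\qquad\text{and}\qquad\|\br(\bx)\|\le\epsilon .$$
The objective criterion is one-sided, as it is in \cite{GWL}.

At time $t\ge1$, agent $i$ holds a price $\lambda_i[t]$ and computes its response and its residual,
\begin{equation}\label{resp}
\bx_i[t]=\arg\min_{\bx_i\in\mathbf X_i}\{f_i(\bx_i)+\lambda_i[t]^\top(A_i\bx_i-\mathbf b_i)\},\qquad \br_i[t]=A_i\bx_i[t]-\mathbf b_i .
\end{equation}
We put $\br[t]=\sum_i\br_i[t]$.

\subsection{Related assumptions}

\begin{assumption}\label{A1}
Every $f_i$ is $\tau$-strongly convex, and every $\mathbf X_i$ is nonempty, convex and compact. With $G_i=\max_{\mathbf X_i}\|A_i\bx_i-\mathbf b_i\|$,
$$\sum_{i=1}^m G_i\le1,\qquad \|[A_1,\dots,A_m]\|\le1,\qquad F^*-\min_{\mathbf X}F\le1 .$$
\end{assumption}

The three inequalities are normalizations, obtained by rescaling the constraints and the objective. Let $\cP_\tau$ be the class of feasible instances, of any dimensions, that satisfy Assumption \ref{A1}, and let $\cP=\bigcup_{\tau>0}\cP_\tau$.

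The agents communicate over directed graphs $\mathcal G[t]$ that contain all self-loops. Let $d_j[t]$ be the out-degree of $j$. We set $(W[t])_{ij}=1/d_j[t]$ if $j$ sends to $i$ at time $t$, and $(W[t])_{ij}=0$ otherwise.

\begin{assumption}\label{A2}
Each agent knows its current out-degree. For some integer $B\ge1$ and all $k\ge0$, the union of $\mathcal G[kB],\dots,\mathcal G[(k+1)B-1]$ is strongly connected.
\end{assumption}

The upper bounds use the network constants
$$\delta=m^{-mB},\qquad \eta=(1-\delta)^{1/(mB)},\qquad \Gamma=\frac{8m}{\delta(1-\eta)},\qquad K=2\Gamma+2 .$$
We do not try to optimize the dependence on $m$ and $B$.

\section{Algorithm and main results}\label{s3}

\subsection{Regularized dual gradient algorithms and positive rules}

We allow the parameters of DRDGA to vary with time. Starting from $\theta_i[0]=0$ and $\rho_i[0]=1$, agent $i$ computes, for $t=1,\dots,T$,
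\begin{equation}\label{alg}
\begin{aligned}
&\mathbf u_i[t]=\sum_j(W[t-1])_{ij}\theta_j[t-1],\qquad \rho_i[t]=\sum_j(W[t-1])_{ij}\rho_j[t-1],\\
&\lambda_i[t]=\mathbf u_i[t]/\rho_i[t],\qquad \theta_i[t]=\mathbf u_i[t]+\beta[t]\big(\br_i[t]-\gamma_i[t]\lambda_i[t]\big),
\end{aligned}
\end{equation}
with $\br_i[t]$ given by (\ref{resp}).

A quantity is \emph{prescribed} if it does not depend on the instance. It may depend on $T$, $\xi$, $\epsilon$, the class of instances and the whole graph sequence. A schedule is \emph{admissible} if it is prescribed and
\begin{equation}\label{adm}
\beta[t]>0,\qquad 0\le\beta[t]\gamma_i[t]\le\rho_i[t]\qquad\text{for all }i,t.
\end{equation}
Thus regularization may shrink or erase the current price, but may not reverse it. The schedule need not be monotone.

The choice in \cite{GWL} is $\beta[t]=q/t$ with constant $\gamma_i>0$. It satisfies (\ref{adm}) except for finitely many $t$, and we treat it separately in Section \ref{s5}. Whenever (\ref{adm}) holds, $\theta_i[t]/\rho_i[t]$ is a convex combination of $\lambda_i[t]$ and $\br_i[t]/\gamma_i$. Hence the multiplier bound in \cite{GWL}, and with it the constants in the stated rates, can be chosen uniformly over $\cP$.

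More generally, a \emph{positive rule} sets
\begin{equation}\label{rule}
\lambda_i[t]=\sum_{j=1}^m\sum_{k<t}h_{ij}[t,k]\,\br_j[k]
\end{equation}
with prescribed scalars $h_{ij}[t,k]\ge0$. Every admissible schedule gives a positive rule, since $\theta_i=(1-\beta\gamma_i/\rho_i)\mathbf u_i+\beta\br_i$. Other examples are dual averaging, the heavy-ball and accelerated dual methods, and their restarted or interleaved runs. Rules with negative coefficients, as in gradient tracking, are not included.

The output is an average $\hx=\sum_{t=1}^T\alpha_t\bx[t]$, where $\alpha$ is a probability vector. A rule \emph{guarantees $(\xi,\epsilon)$ with prescribed weights} on a class if a single $\alpha$ yields a $(\xi,\epsilon)$-solution of every instance in the class. It does so \emph{with free weights} if every instance has some such $\alpha$. The average in \cite{GWL} has the prescribed weights $\alpha_t\propto t-1$.

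\subsection{Statement of main results}

The first theorem limits all methods that average as in \cite{GWL}.

\begin{theorem}\label{th1} (Prescribed weights)
Let $T^{-1/2}\le\epsilon\le1/4$ and $0<\tau\le2^{-15}/(\epsilon T)^2$. If a positive rule guarantees $(\xi,\epsilon)$ on $\cP_\tau$ with prescribed weights, then
$$\xi\ge\frac{2^{-11}}{\epsilon^2T}.$$
\end{theorem}

The next theorem is the central result. It holds even if the weights are chosen with full knowledge of the instance.

\begin{theorem}\label{th2} (Free weights, DRDGA)
Let $0<\epsilon\le2^{-7}$, and let every $\mathcal G[t]$ be complete. If (\ref{alg}) with an admissible schedule guarantees $(\xi,\epsilon)$ on $\cP$ with free weights, then
$$\xi\ge2^{-6}\exp(-2^{15}\epsilon^2T).$$
\end{theorem}

A slightly weaker bound holds for all positive rules, and therefore on every graph sequence. It is also explicit in the modulus.

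\begin{theorem}\label{th3} (Free weights, positive rules)
There is an absolute constant $C$ with the following property. Let $T^{-1/2}\le\epsilon\le2^{-7}$, $\xi\ge0$ and $\tau>0$. If a positive rule guarantees $(\xi,\epsilon)$ on $\cP_\tau$ with free weights, then
$$\xi+\tau T\ge\exp\big(-C\epsilon^2T\ln(2\epsilon^2T)\big).$$
\end{theorem}

We now turn to upper bounds.

\begin{theorem}\label{th4} (Attainability)
Let $0<\epsilon\le1$ and let Assumption \ref{A2} hold. Suppose that the agents know $m$, $B$, $T$ and $\epsilon$.

(a) If $\epsilon^2T\ge8K$, an admissible schedule guarantees $(8K/(\epsilon^2T),\epsilon)$ on $\cP$ with prescribed weights.

(b) If $\epsilon^2T\ge40K$, an admissible schedule guarantees $(4\cdot2^{-\epsilon^2T/(40K)},\epsilon)$ on $\cP$ with free weights. The agents can compute the weights in $mB$ further communication rounds.

(c) If $\tau\ge8/(\epsilon T)^2$, a positive rule with a common price for all agents guarantees $(0,\epsilon)$ on $\cP_\tau$ with prescribed weights.
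\end{theorem}

Parts (a) and (c) follow from standard arguments \cite{Nee,Nes,Tse}. They show that both the bound and the threshold on $\tau$ in Theorem \ref{th1} have the right order. Part (b) matches Theorem \ref{th2}. It uses a geometric grid of stepsizes and a comparison of two neighboring stepsizes, an idea taken from \cite{CH1}.

\begin{corollary}\label{co1}
Fix $m$ and $B$, let $T\to\infty$, and require guarantees on $\cP$ for all graph sequences that satisfy Assumption \ref{A2}. For $\xi=\Theta(\ln T/T)$, the smallest achievable violation $\epsilon$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & prescribed weights & free weights\\\hline
admissible DRDGA & $\Theta(1/\sqrt{\ln T})$ & $\Theta\big(\sqrt{\ln T/T}\big)$\\
positive rules & $\Theta(1/\sqrt{\ln T})$ & $\Omega\big(\sqrt{\ln T/(T\ln\ln T)}\big)$
\end{tabular}
\end{center}
The last column is unchanged for $\xi=T^{-a}$ with any fixed $a>0$. With prescribed weights, the smallest value of $\max\{\xi,\epsilon\}$ is $\Theta(T^{-1/3})$ for both families.
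\end{corollary}

\section{Proof of main results}\label{s4}

All hard instances come from the following lemma, which turns a finite family of affine functions into a problem of the form (\ref{cop}).

\begin{lemma}\label{le1}
Let $0<\tau\le1/2$. Consider finitely many functions $L(\lambda)=c_L+\br_L^\top\lambda$, called pieces, with $\|\br_L\|\le1$ and $|c_L|\le1/4$. Suppose that some convex combination of them is a constant $c_0$. Call a piece active at $\lambda$ if its value there is within $4\tau$ of the minimum over all pieces. There is an instance in $\cP_\tau$ in which only agent $1$ has nonzero residuals and the following hold.

(i) The decisions of agent $1$ are pairs $(\br,c)$ with residual $\br$ and objective value at least $c$. Moreover, $F^*\le c_0+\tau$.

(ii) The response to $\lambda$ is a convex combination of the pairs $(\br_L,c_L)$ of pieces active at $\lambda$.

(iii) Suppose that $L(\mu)\ge0$ for every piece active at one of $\lambda_1[1],\dots,\lambda_1[T]$. Then every average $\hx$ with $\|\br(\hx)\|\le\epsilon$ satisfies $F(\hx)-F^*\ge-c_0-\tau-\epsilon\|\mu\|$.
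\end{lemma}
{\bf Proof.} Let $\mathbf X_1$ be the convex hull of the pairs $(\br_L,c_L)$. For $\bx_1=(\br,c)$ put $A_1\bx_1=\br$, $\mathbf b_1=0$ and $f_1(\bx_1)=c+\frac\tau2\|\bx_1\|^2$. For $i>1$ put $\mathbf X_i=\{0\}$, $f_i=\frac\tau2\|\cdot\|^2$, $A_i=0$ and $\mathbf b_i=0$. On $\mathbf X_1$ we have $\|\bx_1\|^2\le2$, so $c\le f_1\le c+\tau$. The point $(0,c_0)$ is feasible. This gives Assumption \ref{A1} and (i).

By first-order optimality, the response $\bx_1$ minimizes the linear function $\bv=(\br,c)\mapsto c+\lambda^\top\br+\tau\bx_1^\top\bv$ over $\mathbf X_1$. It is therefore a convex combination of pairs $(\br_L,c_L)$ that minimize this function. Since $|\tau\bx_1^\top\bv|\le2\tau$, the corresponding pieces are active, which proves (ii). In (iii), the average $(\br,c)$ satisfies $c+\mu^\top\br\ge0$ by (ii). Hence $c\ge-\epsilon\|\mu\|$, and (i) applies. \qed

These instances are polyhedral, so they do have Lagrange multipliers. On them we write $\lambda[t]=\lambda_1[t]$, and a positive rule becomes
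$$\lambda[t]=\sum_{k<t}h_{tk}\br[k],\qquad h_{tk}\ge0 .$$
The numbers $H_t=\sum_{k<t}h_{tk}$ do not depend on the instance.

The proofs of Theorems \ref{th1} and \ref{th3} use the vectors $\bv_j=\be_j-\mathbf 1/T\in\mathbb R^T$, $1\le j\le T$. They have norm at most one and sum to zero, and
\begin{equation}\label{simplex}
\bv_j^\top\sum_{k<t}w_k\bv_k=-\frac1T\sum_{k<t}w_k\qquad\text{for all }j\ge t .
\end{equation}
Small increasing offsets will reveal these vectors one at a time, as in the classical construction of \cite{NY}.

\medskip\noindent
{\bf Proof of Theorem \ref{th1}.} Put $\Delta=2^{-10}/(\epsilon^2T)$ and $M=8\Delta T=2^{-7}/\epsilon^2$. Then $\Delta\le2^{-10}$ and $\tau T\le\Delta/32$.

First apply Lemma \ref{le1} to the two scalar pieces $0$ and $4\epsilon\lambda-1/4$. All residuals lie in $[0,4\epsilon]$, so $\lambda[t]\le4\epsilon H_t$. If $H_t\le M$, the second piece is at most $-1/8$ at $\lambda[t]$. It is then the only active piece, and the residual equals $4\epsilon$. Since the violation of $\hx$ is at most $\epsilon$,
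\begin{equation}\label{mass}
\sum_{t:\,H_t>M}\alpha_t\ge\frac34 .
\end{equation}

Next apply Lemma \ref{le1} to the $2T$ pieces
$$U_j(\lambda)=\tfrac12\bv_j^\top\lambda+5\tau j\qquad\text{and}\qquad 2U_j(\lambda)+\Delta,\qquad 1\le j\le T .$$
The mean of the $U_j$ is a constant not exceeding $5\tau T$, so $F^*\le6\tau T\le3\Delta/16$.

We claim that only indices $j\le t$ are active at $\lambda[t]$. If this holds at all earlier times, each earlier residual is a nonnegative combination of $\bv_1,\dots,\bv_{t-1}$ with total weight at least $1/2$. Hence $\lambda[t]=\sum_{k<t}w_k\bv_k$ with $\sum_kw_k\ge H_t/2$. By (\ref{simplex}), $U_j\ge U_t+5\tau$ at $\lambda[t]$ for every $j>t$. This proves the claim by induction.

If $H_t>M$, then (\ref{simplex}) also gives
$$U:=\min_jU_j(\lambda[t])\le-\frac{H_t}{4T}+5\tau T<-2\Delta+5\tau T .$$
Therefore $U-(2U+\Delta)>\Delta-5\tau T>4\tau$, and only pieces of the second kind are active. The response then has $c\ge\Delta$. All other responses have $c\ge0$. By (\ref{mass}), $F(\hx)-F^*\ge3\Delta/4-3\Delta/16>\Delta/2$. \qed

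\medskip
For Theorem \ref{th2} we need residuals that act on the recursion like independent noise, although they come from one concave function. The use of a maximum of linear functions to push iterates into new coordinates appears in \cite{BFGT}. The next lemma does this for an arbitrary schedule, while keeping the function value proportional to the norm of the iterate.

\begin{lemma}\label{le2}
Let $\pi_t\in[0,1]$ and $s_t>0$ for $1\le t\le T$, let $\nu>0$, and fix $1/2\le\omega_1<\dots<\omega_T\le3/4$. There are $\bg_1,\dots,\bg_T\in\mathbb R^{T+1}$ with $\|\bg_t\|^2=\nu^2+\omega_t^2$ and the following properties. Define $\by_1=0$, $\by_{t+1}=\pi_t\by_t+s_t\bg_t$ and $a_t=\|\by_t\|$. Then, for $1\le j,t\le T$,
\begin{equation}\label{norm}
a_{t+1}^2=(\pi_ta_t-\nu s_t)^2+\omega_t^2s_t^2
\end{equation}
and $\bg_j^\top\by_t\ge-\nu a_t$. The last inequality is an equality for $j=t$ and is strict for $j<t$.
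\end{lemma}
{\bf Proof.} Use the basis $\be_0,\dots,\be_T$. Put $\mathbf n_1=\be_0$, $\mathbf n_t=\by_t/a_t$ for $t\ge2$, and
$$\bg_t=-\nu\mathbf n_t+\omega_t\be_t .$$
With $\kappa_t=\pi_ta_t-\nu s_t$ we have $\by_{t+1}=\kappa_t\mathbf n_t+\omega_ts_t\be_t$. By induction, $\mathbf n_t$ is well defined and lies in the span of $\be_0,\dots,\be_{t-1}$. This gives (\ref{norm}) and $a_{t+1}>|\kappa_t|$. For $j\ge t$ we get $\bg_j^\top\by_t=-\nu\mathbf n_j^\top\by_t\ge-\nu a_t$, with equality if $j=t$.

We prove the strict inequalities by induction on $t$. First, $\bg_t^\top\by_{t+1}=-\nu\kappa_t+\omega_t^2s_t>-\nu a_{t+1}$. Now let $j<t$, so that $\bg_j^\top\by_{t+1}=\kappa_t\bg_j^\top\mathbf n_t$. If $\kappa_t\ge0$, the induction hypothesis shows that this is at least $-\nu\kappa_t>-\nu a_{t+1}$. If $\kappa_t<0$, then $|\kappa_t|\le\nu s_t$, and
$$(\bg_j^\top\by_{t+1})^2\le\kappa_t^2(\nu^2+\omega_j^2)<\nu^2\kappa_t^2+\nu^2s_t^2\omega_t^2=\nu^2a_{t+1}^2 .$$
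This completes the induction. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{th2}.} On complete graphs, $\rho_i[t]=1$ and all agents hold the same price. By (\ref{alg}) and (\ref{adm}),
$$\lambda[1]=0,\qquad\lambda[t+1]=\pi_t\lambda[t]+s_t\br[t],$$
where $s_t=\beta[t]/m>0$ and $\pi_t=1-s_t\sum_i\gamma_i[t]\in[0,1]$. Put $\nu=16\epsilon\le1/8$ and apply Lemma \ref{le2}. Suppose that the asserted bound fails. We may assume $\xi>0$, and then $\ln(1/(64\xi))>128\nu^2T$.

(i) We first find a scale that the schedule neglects. For $\Delta>0$ let
$$\Sigma(\Delta)=\frac1\Delta\sum_{t:\,s_t\le32\Delta}s_t .$$
Then
$$\int_0^\infty\Sigma(\Delta)\,\frac{d\Delta}{\Delta}=\sum_{t=1}^Ts_t\int_{s_t/32}^\infty\frac{d\Delta}{\Delta^2}=32T .$$
The interval $[8\xi,1/8]$ has logarithmic length greater than $128\nu^2T$. Hence $\Sigma(\Delta)\le1/(4\nu^2)$ on a subset of this interval of positive measure.

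Consider the scalar recursion
$$z_1=0,\qquad z_{t+1}=\pi_tz_t+\sigma_t\nu s_t,\qquad\sigma_t\in\{-1,1\}.$$
Over all sign sequences and all $t\le T$, the numbers $\nu z_t$ form a finite set. Fix $\Delta$ in the subset above and outside this finite set. Now choose the signs recursively, with $\sigma_t=1$ if $\nu z_t<\Delta$ and $\sigma_t=-1$ if $\nu z_t>\Delta$.

(ii) We show that only small steps can make $z_t$ exceed $a_t$. Precisely,
\begin{equation}\label{inv}
z_t\le a_t+E_t,\qquad E_t:=2\nu\sum_{k<t:\,s_k\le32\Delta}s_k\le\frac{\Delta}{2\nu}.
\end{equation}
The bound on $E_t$ follows from the choice of $\Delta$. The first inequality is clear for $t=1$. Assume it at time $t$, and write $s=s_t$ and $\bar a=\pi_ta_t$. Then $z_{t+1}\le\bar a+E_t+\sigma_t\nu s$, while (\ref{norm}) gives $a_{t+1}\ge\bar a-\nu s$. There are four cases.
\begin{itemize}
\item If $\sigma_t=-1$, then $z_{t+1}\le a_{t+1}+E_t$.
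\item If $s\le32\Delta$, then $z_{t+1}\le a_{t+1}+E_t+2\nu s=a_{t+1}+E_{t+1}$.
\item If $s\ge16\nu\bar a$, then $a_{t+1}^2=(\bar a+\nu s)^2+s(\omega_t^2s-4\nu\bar a)\ge(\bar a+\nu s)^2$. Hence $z_{t+1}\le a_{t+1}+E_t$.
\item Otherwise $z_t<\Delta/\nu<s/(32\nu)$ and $\bar a>s/(16\nu)$. Since $64\nu^2\le1$,
$$z_{t+1}\le\frac{s}{32\nu}+\nu s\le\frac{s}{16\nu}-\nu s\le a_{t+1}.$$
\end{itemize}
This proves (\ref{inv}).

(iii) We construct the instance. For $\lambda=(z,\by)$, take the constant piece $c_0=-\Delta/4$ and the pieces
$$L_{j,\sigma}(z,\by)=\sigma(\nu z-\Delta)+\bg_j^\top\by+\zeta j,\qquad 1\le j\le T,\quad\sigma=\pm1 .$$
Their gradients have squared norm at most $2\nu^2+9/16<1$. For $\zeta=0$, Lemma \ref{le2} and (\ref{inv}) give
\begin{equation}\label{low}
\min_{j,\sigma}L_{j,\sigma}(z_t,\by_t)=-|\nu z_t-\Delta|-\nu a_t\le\nu(z_t-a_t)-\Delta\le-\frac\Delta2 .
\end{equation}
The minimum is attained by $L_{t,\sigma_t}$, and every minimizer has $\sigma=\sigma_t$ and $j\ge t$.

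Choose $\zeta\in(0,1/(8T))$ so small that, for each $t\le T$, $L_{t,\sigma_t}$ is the unique minimal piece at $(z_t,\by_t)$. Then choose $\tau\in(0,\Delta/16)$ so small that it is the only active piece there. On the instance of Lemma \ref{le1}, induction gives $\lambda[t]=(z_t,\by_t)$ and $\br[t]=(\sigma_t\nu,\bg_t)$.

All $L_{j,\sigma}$ are nonnegative at $\mu=(\Delta/\nu,0)$. By Lemma \ref{le1}(iii), every average with violation at most $\epsilon$ satisfies
$$F(\hx)-F^*\ge\frac\Delta4-\tau-\frac{\Delta}{16}>\frac\Delta8\ge\xi .$$
This contradicts the guarantee. \qed

\medskip\noindent
{\bf Remark 1.} The proof also gives a lower bound for the ordinary subgradient method with an unknown distance to the solution. Let $0<\ln\varrho\le4T$, and take $\pi_t=1$, $\zeta=0$ and $\nu=\frac1{16}\sqrt{\ln\varrho/T}$. Step (i) provides $\Delta=\nu R$ with $R\in[1,\varrho]$. The function $\max\{0,-\min_{j,\sigma}L_{j,\sigma}\}$ is convex and $1$-Lipschitz, and it vanishes at a point of norm $R$. By (\ref{low}), for any prescribed positive stepsizes and a valid choice of subgradients, each of the first $T$ iterates has error at least $\frac{R}{32}\sqrt{\ln\varrho/T}$.

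\medskip\noindent
{\bf Proof of Theorem \ref{th3}.} Put $\nu=32\epsilon\le1/4$ and $\kappa=\nu^2T\ge1$. It is enough to derive a contradiction from
\begin{equation}\label{contra}
\xi+\tau T\le2^{-9}(96\kappa)^{-\kappa}.
\end{equation}
Call a time $t$ \emph{critical} for $\Delta$ if $\Delta/(4\nu^2)<H_t\le24\Delta T$. For the values $\Delta=2^{-4}(96\kappa)^{-k}$ with $0\le k<\lceil\kappa\rceil$, these intervals are disjoint. Hence one of these values has $n\le T/\kappa=\nu^{-2}$ critical times. Fix it. By (\ref{contra}), $\xi+\tau T\le\Delta/32$.

For $\lambda=(z,\by,\mathbf o)\in\mathbb R\times\mathbb R^T\times\mathbb R^n$ define
\begin{align*}
P_{j,\sigma}(\lambda)&=\sigma(\nu z-2\Delta)+\tfrac14\bv_j^\top\by+5\tau j,&&1\le j\le T,\quad\sigma\in\{0,1\},\\
Q_l(\lambda)&=\tfrac12o_l-\Delta+5\tau l,&&1\le l\le n .
\end{align*}
The pieces are $2P_{j,\sigma}$, $P_{j,\sigma}+Q_l$ and the constant $c_0=-\Delta/2$. They satisfy the hypotheses of Lemma \ref{le1}. We prove by induction that at $\lambda[t]$:
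\begin{itemize}
\item the constant piece and all pieces with $j>t$ are inactive;
\item if $t$ is not critical, all pieces containing some $Q_l$ are inactive;
\item if $t$ is the $l$th critical time, all pieces containing $Q_{l'}$ with $l'>l$ are inactive.
\end{itemize}

Assume these statements before time $t$. By positivity, $\lambda[t]=(z,\by,\mathbf o)$ satisfies
$$z\le2\nu H_t,\qquad\mathbf o\ge0,\qquad\by=\frac14\sum_{k<t}w_k\bv_k\quad\text{with}\quad\sum_kw_k\ge H_t .$$
By (\ref{simplex}), replacing an index $j>t$ by $t$ lowers a piece by at least $5\tau$, so pieces with $j>t$ are inactive. Also by (\ref{simplex}),
\begin{equation}\label{Pmin}
P:=\min_{j,\sigma}P_{j,\sigma}(\lambda[t])\le\min\{0,\,2\nu^2H_t-2\Delta\}-\frac{H_t}{16T}+5\tau T .
\end{equation}

If $t$ is not critical, (\ref{Pmin}) gives $P\le-\frac32\Delta+5\tau T<-\Delta-4\tau$. Some piece has the value $2P$. Every piece containing some $Q_l$ has value at least $P-\Delta>2P+4\tau$, and so does the constant piece. These pieces are therefore inactive.

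If $t$ is the $l$th critical time, then $o_{l'}=0$ for all $l'\ge l$. Replacing $l'>l$ by $l$ lowers a piece by at least $5\tau$, so pieces with $l'>l$ are inactive. Moreover, $P+Q_l\le-\Delta+10\tau T<c_0-4\tau$, so the constant piece is inactive. The induction is complete.

All pieces other than the constant $c_0$ are nonnegative at $\mu=(2\Delta/\nu,0,2\Delta\mathbf 1)$, and $\epsilon\|\mu\|\le4\epsilon\Delta/\nu=\Delta/8$. By Lemma \ref{le1}(iii), every average with violation at most $\epsilon$ has objective excess at least $3\Delta/8-\tau>\xi$. This is a contradiction. \qed

\medskip
For the upper bounds, an \emph{epoch} with parameters $(s,n)$ is a block of times $t_0,\dots,t_0+n$ on which $\beta[t]=ms$. We take $\gamma_i[t_0]=\rho_i[t_0]/\beta[t_0]$, and $\gamma_i[t]=0$ at the other times of the block. This is admissible, and it erases the past, because $\theta_i[t_0]=ms\,\br_i[t_0]$.

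\begin{lemma}\label{le3}
Let Assumptions \ref{A1} and \ref{A2} hold. For an epoch with parameters $(s,n)$, put $\hx=\frac1n\sum_{t=t_0+1}^{t_0+n}\bx[t]$ and $\bS=n\,\br(\hx)$. Then, for all $i$,
$$F(\hx)+\frac{sn}2\|\br(\hx)\|^2\le F^*+Ks,\qquad\big\|\lambda_i[t_0+n+1]/s-\bS\big\|\le K .$$
\end{lemma}
{\bf Proof.} Write $\overline\theta[t]=\frac1m\sum_i\theta_i[t]$. We use \cite[Lemma 1]{NO2}, which states the following for zero initial values. If scalar push-sum is perturbed by $\theta_i[t]=u_i[t]+e_i[t]$, then under Assumption \ref{A2}
$$|\lambda_i[t+1]-\overline\theta[t]|\le\frac8\delta\sum_{k=1}^t\eta^{t-k}\sum_j|e_j[k]| .$$
During the epoch, the vectors $\theta_i[t]$ coincide with those generated by zero perturbations before $t_0$ and by the perturbations $ms\,\br_i[t]$ from $t_0$ on. Apply the scalar bound along each unit vector and use $\sum_iG_i\le1$. This gives
\begin{equation}\label{cons}
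\|\lambda_i[t+1]-\overline\theta[t]\|\le\Gamma s,\qquad\overline\theta[t]=s\sum_{k=t_0}^t\br[k],\qquad t_0\le t\le t_0+n .
\end{equation}
The second assertion follows, since $\|\br[t_0]\|\le1$.

In (\ref{resp}), compare $\bx_i[t]$ with the optimal solution of (\ref{cop}), and sum over $i$. By (\ref{cons}), replacing each $\lambda_i[t]$ by $\overline\theta[t-1]$ costs at most $2\Gamma s\sum_iG_i$. Hence
$$F(\bx[t])+\overline\theta[t-1]^\top\br[t]\le F^*+2\Gamma s,\qquad t_0<t\le t_0+n .$$
Summing over these times, we also have
$$\sum_t\overline\theta[t-1]^\top\br[t]=s\,\br[t_0]^\top\bS+\frac s2\Big(\|\bS\|^2-\sum_t\|\br[t]\|^2\Big)\ge\frac s2\|\bS\|^2-\frac32sn .$$
The first assertion now follows from the convexity of $F$. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{th4}.} (a) Use one epoch with $n=T-1$ and $s=4/(\epsilon^2n)$. Then $Ks\le8K/(\epsilon^2T)\le1$. By Lemma \ref{le3}, the objective excess is at most $Ks$. Since $F(\hx)\ge F^*-1$, the same lemma gives $\|\br(\hx)\|^2\le4/(sn)=\epsilon^2$.

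(b) Put $n=\lceil36K/\epsilon^2\rceil$ and $J=\lfloor\epsilon^2T/(40K)\rfloor-1$. Run epochs with parameters $(s_l,n)$, where $s_l=2^{l-J}/K$ for $l=0,\dots,J$. They occupy at most $T$ iterations, and any remaining iterations receive weight zero. Let $\hx^l$ be the average of epoch $l$, and let $R_l=\sqrt{n/(2K)}\,\|\br(\hx^l)\|$. Lemma \ref{le3} gives
\begin{equation}\label{epoch}
F(\hx^l)-F^*\le2^{l-J}(1-R_l^2).
\end{equation}
In particular, $R_J^2\le2$.

For $l<J$, let $D_l$ be the largest norm among the agents' prices at the first time after epoch $l$. The agents obtain all $D_l$ exactly by $mB$ rounds of max-consensus. Put $\widetilde R_l=(D_l/s_l-K)/\sqrt{2Kn}$. By Lemma \ref{le3} and $n\ge2K$,
$$\widetilde R_l\le R_l\le\widetilde R_l+1 .$$
Let $l$ be the first index below $J$ with $\widetilde R_l\le2$, and let $l=J$ if there is none. Then $R_l\le3$.

If $l=0$, output $\hx^0$. Its objective excess is at most $2^{-J}$, and its violation is at most $3\sqrt{2K/n}\le\epsilon$. If $l>0$, put $R=\widetilde R_{l-1}>2$ and $w=2/(1+R^2)$, and output
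$$\hx=(1-w)\hx^l+w\hx^{l-1}.$$
By (\ref{epoch}) and convexity,
$$F(\hx)-F^*\le2^{l-1-J}\big(2(1-w)+w(1-R^2)\big)=0 .$$
Since $w(R+1)\le6/5$, we also have $\|\br(\hx)\|\le(3+6/5)\sqrt{2K/n}\le6\sqrt{K/n}\le\epsilon$. Finally, $2^{-J}\le4\cdot2^{-\epsilon^2T/(40K)}$.

(c) We use the accelerated dual method \cite{Nes,Tse}. Put $w_t=\tau t/2$, $\Omega_t=\sum_{k\le t}w_k$ and $\bS_t=\sum_{k\le t}w_k\br[k]$. Starting from $\by_0=0$, set
$$\lambda[t]=\frac{\Omega_{t-1}\by_{t-1}+w_t\bS_{t-1}}{\Omega_t},\qquad\by_t=\lambda[t]+\frac{w_t^2}{\Omega_t}\br[t].$$
This is a positive rule. The dual function $\phi(\lambda)=\min_{\mathbf X}\{F+\lambda^\top\br\}$ has a $(1/\tau)$-Lipschitz gradient, and $w_t^2/\Omega_t\le\tau$. Using also $\phi(\by_{t-1})\le F(\bx[t])+\by_{t-1}^\top\br[t]$, we obtain
\begin{align*}
\Omega_t\phi(\by_t)&\ge\Omega_t\phi(\lambda[t])+\tfrac12w_t^2\|\br[t]\|^2\\
&\ge\Omega_{t-1}\phi(\by_{t-1})+w_tF(\bx[t])+\tfrac12\big(\|\bS_t\|^2-\|\bS_{t-1}\|^2\big).
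\end{align*}
Sum over $t$ and use $\phi\le F^*$. With $\alpha_t=w_t/\Omega_T$, this gives $F(\hx)+\frac12\Omega_T\|\br(\hx)\|^2\le F^*$. The claim follows from $F(\hx)\ge F^*-1$ and $\Omega_T\ge\tau T^2/4\ge2/\epsilon^2$. \qed

\medskip\noindent
{\bf Proof of Corollary \ref{co1}.} A guarantee remains valid when $\epsilon$ is increased, so in the lower bounds we may assume $\epsilon\ge T^{-1/2}$. For large $T$ they are trivial if $\epsilon>2^{-7}$. Otherwise they follow from Theorems \ref{th1}--\ref{th3}, with $\tau\to0$ in Theorems \ref{th1} and \ref{th3}. The upper bounds follow by solving for $\epsilon$ in Theorem \ref{th4}(a) and (b). \qed

\medskip\noindent
{\bf Remark 2.} Theorems \ref{th2} and \ref{th3} need the parameters to be prescribed. The proof of Theorem \ref{th4}(b) uses only two neighboring epochs at which the test $\widetilde R_l\le2$ changes its outcome. With stepsizes that depend on the data, bisection finds such a pair in $O(\ln J)$ epochs, as in \cite{CH1}. For $\xi=T^{-a}$ this gives violation $O(\sqrt{\ln\ln T/T})$, which by Theorem \ref{th3} no positive rule can guarantee.

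\section{An example from network utility maximization}\label{s5}

We finally show that \cite[Theorem 3]{GWL} fails for the parameters used there. Two sources share a link of unit capacity and communicate over the complete graph. Let
$$f_i(x_i)=\tfrac12(1-x_i)^2,\qquad\mathbf X_i=[0,1],\qquad x_1+x_2=1 .$$
The solution $(1/2,1/2)$ is interior, and $F^*=1/4$. The response $x(\lambda)$ of either source is the projection of $1-\lambda$ onto $[0,1]$.

Take $\beta[t]=q/t$ with any $q>0$, and constants $\gamma_1,\gamma_2>0$ with sum $\gamma$. Then (\ref{alg}) becomes
$$\lambda[t+1]=\lambda[t]+\frac q{2t}\chi(\lambda[t]),\qquad\chi(\lambda)=2x(\lambda)-1-\gamma\lambda .$$
The slopes of $\chi$ lie in $[-2-\gamma,-\gamma]$, and its zero is $\lambda_\gamma=1/(2+\gamma)$. For $t\ge q(2+\gamma)/2$ we therefore have
$$|\lambda[t+1]-\lambda_\gamma|\le\Big(1-\frac{q\gamma}{2t}\Big)|\lambda[t]-\lambda_\gamma| .$$
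Hence $\lambda[t]\to\lambda_\gamma$. The responses, and their averages with weights proportional to $t-1$, converge to $1-\lambda_\gamma$. The violation tends to $\gamma/(2+\gamma)>0$. For $\gamma_i=1$ and $q=4$, the values used in the experiments of \cite{GWL}, the limiting load is one and a half times the capacity.

The objective converges to $1/(2+\gamma)^2<F^*$, which is consistent with the one-sided bound of \cite[Theorem 2]{GWL}. The proof of \cite[Theorem 3]{GWL} drops the term $F(\bx[t+1])-F^*$ as if it were nonnegative. In this example it is eventually negative.

\section{Conclusion}\label{s6}

For guarantees uniform over $\cP$, no positive rule with prescribed averaging weights attains both rates stated in \cite{GWL}. If the weights are chosen after the run, an admissible schedule attains them, and no admissible schedule has a smaller order of violation at that objective accuracy. Two questions remain open. The first is whether the factor $\sqrt{\ln\ln T}$ lost for general positive rules can be recovered. The second is whether the lower bounds extend to prescribed coefficients of arbitrary sign.

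\end{document}
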